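\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newdefinition{rmk}{Remark}
\newdefinition{example}{Example}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{frontmatter}

\title{A Short Stability Proof for Dynamic Smooth Sliding Control with Super-Twisting Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of the stability theorem of Peixoto, Serrantola and Lizarralde for dynamic smooth sliding control, tuned to approximate the variable gain super-twisting algorithm. The plant is minimum phase, the reference and its first two derivatives are bounded, and the disturbance and nominal feedback terms grow at most quadratically in the errors. We show that solutions are global, that sliding starts in finite time, and that the tracking error converges exponentially to a residual set of order $1/\phi_b^2$, where $\phi_b$ is the linear gain. The proof uses no small-gain theorem, no matrix inequality and no derivative of the disturbance, and it covers every $\phi_b$ allowed by the tuning rule. The plant state and input are always bounded. The remaining controller signals are bounded if the optional integral term of the nominal control is absent or bounded. An example shows that this proviso, missing from the original statement, is necessary.
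\end{abstract}

\end{frontmatter}

\section{Introduction}

The super-twisting algorithm (STA) \cite{levant} and smooth sliding control (SSC) \cite{hsu} are two ways of obtaining sliding mode robustness from a continuous input. The STA integrates the switching term. The SSC filters it and keeps an ideal sliding mode inside a predictor. Lyapunov functions that are quadratic in suitable nonlinear coordinates were given for the STA in \cite{moreno}, and for its variable gain version (VGSTA) in \cite{gonzalez}.

In \cite{dssc}, Peixoto, Serrantola and Lizarralde let the filter and predictor coefficients depend on the errors, and applied the resulting dynamic SSC (DSSC) to a hexacopter. Their Theorem~1 concerns a tuning for which the DSSC approximates the VGSTA during sliding. It asserts finite-time sliding, bounded signals, and global exponential convergence of the tracking error to a set of order $1/\phi_b^2$, when the gain $\phi_b$ is large enough.

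The proof in \cite{dssc}, the only one we know of, occupies four appendices. It treats the reaching phase by contradiction. For the sliding phase, it splits and differentiates the disturbance, solves a state-dependent matrix inequality as in \cite{gonzalez}, and applies the small-gain theorem of \cite{jtp}. The reaching argument also has a gap: its contradiction is drawn from a quotient that exceeds one and tends to one, and these two properties are compatible.

This paper proves the theorem by another route. The controller supplies \emph{cubic} damping, while the perturbations grow only \emph{quadratically}, and this holds before sliding as well as after. The contributions are:
(i) one estimate, valid in both phases, that excludes finite-time escape and bounds the errors;
(ii) a derivation of the order $1/\phi_b^2$ from the integral action, without differentiating the disturbance;
(iii) the removal of the requirement that $\phi_b$ be large, beyond the tuning rule $\phi_b>l_0/\epsilon$; and
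(iv) a necessary correction to the boundedness claim. If the nominal control contains an integrator, its output and the DSSC output may diverge in opposite directions. We prove that their sum is bounded, and that all signals are bounded when that integrator is absent or bounded.

Several ingredients are borrowed. The coordinates $(\phi,z)$ below come from \cite{moreno,gonzalez,dssc}, and our variable $w$ is the one obtained by completing the square in the Lyapunov function of \cite{gonzalez,dssc}. Taking a maximum of Lyapunov functions is the device of \cite{jmw}. Dominating perturbations by terms of higher degree is the principle of nonlinear damping \cite{kkk}. Related estimates for nonlinear PI control of an integrator, in terms of the disturbance derivative, appear in \cite{kuang}. No stability result from these works is invoked.

\subsection{Notations and Terminologies}

The letter $C$ denotes positive constants, which may change from line to line, and $\mathcal O(X)$ denotes a quantity bounded by $CX$. These constants depend on the plant, on the bounds in the assumptions and on the fixed design parameters. They depend \emph{neither on $\phi_b$ nor on the initial state}. The constants $C_0$ and the times $t_s,t_1,t_2$ may also depend on $\phi_b$ and on a bound for the initial state.

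Relations involving derivatives hold almost everywhere (a.e.). We use the standard fact that two absolutely continuous functions have equal derivatives a.e.\ on the set where they coincide. It justifies our differentiation of absolute values and maxima.

\section{Problem Formulation}

The plant of \cite{dssc} is
\begin{equation}\label{plant}
\dot\eta=A_\eta\eta+B_\eta\dot y,\qquad
\ddot y=-a_p\dot y-C_\eta\eta+k_p\,[u_p+d(y,\dot y,t)],
\end{equation}
with scalar input $u_p$, measured $y$ and $\dot y$, and unmeasured $\eta$. Given a reference $y_m$ and a constant $l_0>0$, put
\[
e:=y-y_m,\qquad \sigma:=\dot e+l_0e,\qquad \sigma_m:=\dot y_m+l_0y_m .
\]
The input is $u_p=u+u^n$, where $u$ is the DSSC output and
\[
u^n=v(\sigma,e,t)+u_i^n,\qquad u_i^n(t):=\int_0^t\bar u_i^n(e,\sigma)\,d\tau,
\]
is an optional nominal control.

\subsection{Main Assumptions}

The functions $d,\alpha_d,v,\bar u_i^n$ are continuous in the state and piecewise continuous in $t$. In addition:
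\begin{description}
\item[(H1)] $A_\eta$ is Hurwitz, $0<\underline k_p\le k_p\le\bar k_p$, $|a_p|\le\bar a_p$, and $y_m,\dot y_m,\ddot y_m$ are bounded.
\item[(H2)] $|d|\le\alpha_d(y,\dot y,t)$ for a known function $\alpha_d$ that is bounded, uniformly in $t$, on bounded sets of $(\sigma,e)$.
\item[(H3)] $|d|+|v|+|\bar u_i^n|\le C(1+\sigma^2+e^2)$.
\end{description}

\begin{rmk}[Comparison with the original assumptions]\label{rem:hyp}
The hypotheses of \cite{dssc} imply these. (H1) is its standing setting, including the bounds on the reference used in its proof. Its assumption (A0.b) gives (H2), and its (A4) gives the bounds on $v$ and $\bar u_i^n$. Its (A1) and (A2) concern a decomposition $d=d_1+d_2(y,t)+d_3(t)$ and require
\[
|d_1|\le(k_{d1}|y|+k_{d2}|\dot y|+k_{d3})|\sigma|,\qquad |\partial d_2/\partial y|\le k_{d4}.
\]
At $(y,\dot y)=(y_m,\dot y_m)$ we have $d_1=0$, so $d_2(y_m,t)+d_3(t)$ is bounded by (H2). Hence $|d|\le|d_1|+k_{d4}|e|+C$, and (H3) follows. The bounds on time derivatives in (A2) and (A3) are not needed.
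\end{rmk}

\subsection{Error Dynamics}

From \eqref{plant},
\begin{equation}\label{err}
\dot e=-l_0e+\sigma,\qquad \dot\sigma=k_p(u+u_i^n)+f,
\end{equation}
where $f:=k_p(v+d)+(l_0-a_p)\dot y-\dot\sigma_m-C_\eta\eta$. Put $h:=k_p\bar u_i^n$ and $\xi:=(\eta^T,e)^T$. Since $\dot y=\sigma-l_0e+\dot y_m$, (H1) and (H3) give
\begin{equation}\label{growth}
|f|+|h|\le C(1+\sigma^2+\|\xi\|^2).
\end{equation}
Moreover, $\xi$ is the state of a stable linear system driven by $\sigma$ and $\dot y_m$:
\begin{equation}\label{xi}
\dot\xi=A\xi+\begin{bmatrix}B_\eta\\1\end{bmatrix}\sigma+\begin{bmatrix}B_\eta\\0\end{bmatrix}\dot y_m,
\qquad A:=\begin{bmatrix}A_\eta&-l_0B_\eta\\0&-l_0\end{bmatrix}.
\end{equation}

\section{Dynamic Smooth Sliding Control}

We recall the controller of \cite{dssc}, writing its filter state as $u_0^{av}=-u$. The filter, predictor and switching term are
\begin{equation}\label{ctrl}
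\tau_{av}\dot u=-(u+u_0),\qquad
\dot{\hat\sigma}=-\frac{\hat\sigma}{\tau_m}+k_o(u+u_0),\qquad
u_0=\varrho\sgn\tilde\sigma,
\end{equation}
where $\tilde\sigma:=\sigma-\hat\sigma$ is the sliding variable. The modulation function is given by
\begin{equation}\label{mod}
k_o\varrho=(k_o+\bar k_p)|u|+\bar k_p(|u^n|+\alpha_d)+(\bar a_p+l_0)|\dot y|
+|\dot\sigma_m|+\frac{|\sigma|}{\tau_m}+\bar\eta+\delta_\rho,
\end{equation}
with $\delta_\rho>0$. Here $\bar\eta\ge0$ comes from a norm observer, that is, a stable filter driven by the measured outputs such that
\[
|C_\eta\eta|\le\bar\eta+\pi_\eta(t).
\]
The transient $\pi_\eta\geq0$ decays exponentially, and its size is bounded in terms of the initial state. For instance, if $\|C_\eta\exp(A_\eta t)\|\le c_\eta\exp(-\lambda_\eta t)$ with $\lambda_\eta>0$, one may use $\dot{\bar\eta}=-\lambda_\eta\bar\eta+c_\eta\|B_\eta\||\dot y|$ with $\bar\eta(0)\ge0$.

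\subsection{Dynamic Functions and Parameters}

Fix $\epsilon,\gamma,\phi_a,\delta>0$ and $0<\underline\kappa\le\bar\kappa$. Define
\begin{gather*}
\phi(\sigma):=\Big(\frac{\phi_a}{|\sigma|^{1/2}+\delta}+\phi_b\Big)\sigma,\qquad
\kappa:=\kappa_a|\sigma|+\kappa_b|e|+\kappa_c,\\
\kappa_1:=\kappa^2+\kappa_d,\qquad \kappa_2:=2\epsilon\kappa_1+\gamma,
\end{gather*}
where the gains satisfy
\begin{equation}\label{par}
\phi_b>\frac{l_0}{\epsilon},\qquad
\kappa_a,\kappa_c,\kappa_d\in[\underline\kappa,\bar\kappa],\qquad
0\le\kappa_b\le l_0\kappa_a,\qquad k_p\kappa_d\ge2\epsilon .
\end{equation}
In particular, $1\le C\phi_b$. The function $\phi$, called $\hat\phi_1$ in \cite{dssc}, is $C^1$, with $\phi'=\phi_b+\phi_a(|\sigma|^{1/2}+2\delta)/[2(|\sigma|^{1/2}+\delta)^2]$. Extending $\phi/\sigma$ by continuity at zero, we have
\begin{equation}\label{sector}
\phi',\ \phi/\sigma\ \in\ [\phi_b,\ \phi_b+\phi_a/\delta].
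\end{equation}
Along solutions,
\begin{equation}\label{chain}
\frac{d}{dt}(\kappa_1\phi)=a\dot\sigma+r\phi,\qquad
a:=\kappa_1\phi'+2\kappa_a\kappa|\phi|,\qquad
r:=2\kappa_b\kappa\,\dot e\sgn e .
\end{equation}
The dynamic functions of \cite{dssc} are
\begin{equation}\label{dyn}
k_o\tau_{av}=\frac1a,\qquad
\frac1{\tau_m}=\frac{\phi}{\sigma}\,\frac{r+\kappa_2\phi'}{a}.
\end{equation}
They are positive. Indeed, \eqref{par} gives $|r|\le2l_0\kappa^2\le2\epsilon\kappa_1\phi'$, so that $r+\kappa_2\phi'\ge\gamma\phi_b$. The factor $k_o(\sigma,e,t)>0$ is free. We take it continuous in the state and piecewise continuous in $t$, with $k_o$ and $1/k_o$ bounded, uniformly in $t$, on bounded sets of $(\sigma,e)$. For example, either $k_o$ or $\tau_{av}$ may be constant.

\begin{rmk}[The original tuning]\label{rem:par}
Table~1 of \cite{dssc} sets $\phi_b=l_0/\epsilon+\varepsilon_3$ and
\begin{gather*}
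\gamma=\frac{1+\varepsilon_1}{4\epsilon\underline k_p^2}+\frac{4\epsilon^2}{\underline k_p},\qquad
\kappa_d=\frac{\epsilon(2\gamma k_p+1)}{k_p(\gamma k_p-4\epsilon^2)},\qquad
\kappa_b=m_1+\varepsilon_2,\\
\kappa_a=\max\{m_2,\kappa_b/l_0\}+\varepsilon_2,\qquad
\kappa_c=\max\{m_3,(8\epsilon^2+2\gamma\bar k_p)/\varepsilon_1\}.
\end{gather*}
Here $\varepsilon_j>0$, and each $m_j$ has the form $p_j/\phi_b+q_j/\phi_b^2$ with fixed $p_j,q_j\ge0$. Since $\gamma k_p>4\epsilon^2$, we have $k_p\kappa_d>2\epsilon$. Also, the $m_j$ are bounded for $\phi_b>l_0/\epsilon$. Thus, with the other free parameters fixed, \eqref{par} holds for all $\varepsilon_3>0$ with the same $\underline\kappa,\bar\kappa$.
\end{rmk}

A solution is a locally absolutely continuous function that satisfies the equations a.e., where $\sgn0$ may take any value in $[-1,1]$. The right-hand side is affine in $(\sgn e,u_0)$, and $\varrho$ is affine in $\sgn e$. The allowed velocities therefore form a compact convex set, and Filippov solutions are included. We use the basic theory in \cite[\S7]{filippov}: solutions exist, and a solution whose maximal interval $[0,t_M)$ is finite must be unbounded.

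\subsection{Sliding Variable Dynamics}

Define $\nu:=\dot{\tilde\sigma}+\tilde\sigma/\tau_m$. This signal vanishes a.e.\ on $\{\tilde\sigma=0\}$. By \eqref{ctrl},
\begin{equation}\label{nu}
\nu=\dot\sigma+\frac{\sigma}{\tau_m}-k_o(u+u_0).
\end{equation}
Comparing \eqref{err} with \eqref{mod} term by term gives $|\dot\sigma+\sigma/\tau_m-k_ou|\le k_o\varrho-\delta_\rho+\pi_\eta$. Hence
\begin{equation}\label{reach}
\frac{d}{dt}|\tilde\sigma|\le\nu\sgn\tilde\sigma\le\pi_\eta-\delta_\rho
\qquad\text{on }\{\tilde\sigma\ne0\}.
\end{equation}

\subsection{Synthesized Controller Before and During Sliding Mode}

By \eqref{ctrl}, \eqref{dyn} and \eqref{nu},
\[
\dot u=-ak_o(u+u_0)=-a\dot\sigma-(r+\kappa_2\phi')\phi+a\nu .
\]
Adding \eqref{chain}, we find that $z:=k_p(u+u_i^n+\kappa_1\phi)$ satisfies
\begin{equation}\label{z}
\dot z=-k_p\kappa_2\phi\phi'+h+k_pa\nu .
\end{equation}
Now put
\[
w:=z-2\epsilon\phi,\qquad K:=k_p\kappa_1-2\epsilon,\qquad c:=k_p\gamma+4\epsilon^2 .
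\]
In $\dot w=\dot z-2\epsilon\phi'\dot\sigma$, the terms containing $\kappa_1\phi\phi'$ cancel because $\kappa_2=2\epsilon\kappa_1+\gamma$. Thus, on all of $[0,t_M)$,
\begin{align}
\dot\sigma&=-K\phi+w+f,\label{s}\\
\dot w&=-\phi'\,(2\epsilon w+c\phi+2\epsilon f)+h+k_pa\nu.\label{w}
\end{align}
The damping in \eqref{s} is cubic, since \eqref{par} gives
\begin{equation}\label{K}
K\ge k_p\kappa^2\ge k_p\underline\kappa^2(1+\sigma^2).
\end{equation}

\section{Closed-Loop Convergence Results}

\begin{thm}\label{main}
Let the plant \eqref{plant} satisfy (H1)--(H3), and let it be controlled by the DSSC \eqref{ctrl}, \eqref{mod}, \eqref{dyn} with gains satisfying \eqref{par}. Then every maximal solution has the following properties.
\begin{enumerate}
\item[(a)] It is defined on $[0,\infty)$, and $\tilde\sigma(t)=0$ for all $t\ge t_s$, for some finite $t_s$.
\item[(b)] For all $t\ge0$,
\[
|e(t)|\le\frac{C}{\phi_b^2}+C_0\exp(-l_0t),
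\]
where $C$ is independent of $\phi_b$ and of the initial state.
\item[(c)] The signals $\eta,y,\dot y,\sigma,\hat\sigma,\bar\eta,k_o,\tau_{av},\tau_m,u+u_i^n$ and $u_p$ are bounded on $[0,\infty)$. If $u_i^n$ is bounded, in particular if $\bar u_i^n=0$, then so are the remaining signals $u,u^n,\varrho,u_0$.
\end{enumerate}
For given $\phi_b$, both $t_s$ and $C_0$ can be chosen uniformly on bounded sets of initial states.
\end{thm}

\begin{proof}
Inequality \eqref{reach} makes $\nu$ integrable. The cubic damping then bounds $(\xi,\sigma,w)$ in both phases. After sliding starts, a sum of two squares gives $\sigma,e=\mathcal O(1/\phi_b)$, and \eqref{z} improves the bound on $e$ to $\mathcal O(1/\phi_b^2)$. The details are in \ref{app}.
\end{proof}

By Remarks~\ref{rem:hyp} and~\ref{rem:par}, this contains every assertion of \cite[Theorem~1]{dssc}, except the boundedness of $u,u^n,\varrho,u_0$ when $u_i^n$ is unbounded. The explicit nominal law proposed and simulated in \cite{dssc} has $\bar u_i^n=0$, so the exception does not affect it. For the general nominal laws admitted there, the exception cannot be avoided.

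\begin{example}[The proviso in (c) is necessary]
Take $C_\eta=0$, $y_m=0$, $d=\sin t$, $v=0$ and $\bar u_i^n=\sigma^2$. These data satisfy (A0)--(A4) of \cite{dssc}. Suppose that $u_i^n=\int_0^t\sigma^2\,d\tau$ is bounded. By Theorem~\ref{main} and \eqref{err}, $\sigma$ and $\dot\sigma$ are bounded. A uniformly continuous integrable function tends to zero (Barbalat's lemma \cite[Lemma~8.2]{khalil}), so $\sigma\to0$, and then $e,\dot y\to0$. Equations \eqref{z} and \eqref{s} give
\[
\dot z\to0,\qquad \dot\sigma=z+k_p\sin t+o(1).
\]
Multiply the second relation by $\sin t$ and integrate over $[T,T+2\pi]$. After integration by parts, the terms in $\dot\sigma$ and $z$ tend to zero as $T\to\infty$. This leaves $0=k_p\pi$, which is false. Hence $u_i^n\to+\infty$ and $u\to-\infty$, however large $\phi_b$ is.
\end{example}

\section{Conclusion}

Under (H1)--(H3) and the tuning \eqref{par}, the DSSC slides in finite time and tracks with residual error $\mathcal O(1/\phi_b^2)$. The proof rests on equations \eqref{s}--\eqref{w}, which hold before and during sliding, and it needs only a growth bound on the disturbance. The plant signals are always bounded, while an integrator in the nominal control has to be kept bounded by other means. Unmodelled dynamics and the case $\phi_b=0$ are not treated here.

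\appendix
\section{Proof of Theorem~\ref{main}}\label{app}

\noindent{\bf Part A: The Sliding Variable}
\medskip

For any real $p$ we have $p+|p|=2\max\{p,0\}$. Taking $p=\nu\sgn\tilde\sigma$ in \eqref{reach} gives $\frac{d}{dt}|\tilde\sigma|+|\nu|\le2\pi_\eta$. This also holds a.e.\ on $\{\tilde\sigma=0\}$, where the left side vanishes. Hence
\begin{equation}\label{L1}
|\tilde\sigma(t)|+\int_0^t|\nu|\,d\tau\le|\tilde\sigma(0)|+2\int_0^\infty\pi_\eta\,d\tau\le C_0,
\qquad t<t_M .
\end{equation}
Once $\pi_\eta\le\delta_\rho/2$, inequality \eqref{reach} makes $|\tilde\sigma|$ decrease at rate at least $\delta_\rho/2$ whenever it is nonzero. So there is a finite $t_s$ such that $\tilde\sigma=0$, and thus $\nu=0$, for $t_s\le t<t_M$.

\medskip
\noindent{\bf Part B: Boundedness in Both Phases}
\medskip

Let $P>0$ solve $A^TP+PA=-I$. By \eqref{xi} and Young's inequality, $\frac{d}{dt}\xi^TP\xi\le-3\lambda\,\xi^TP\xi+C(1+\sigma^2)$ for some fixed $\lambda\in(0,l_0]$. A small positive multiple $Q$ of $\xi^TP\xi$ therefore satisfies
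\[
\dot Q\le-3\lambda Q+\lambda(1+\sigma^2).
\]
For a constant $\theta>0$ chosen below, define
\[
W:=\max\{\,Q,\ \sigma^2,\ \theta|w|/\phi_b\,\}.
\]
Suppose that $W\ge1$. Using only $Q,\sigma^2\le W$, we obtain from \eqref{growth}, \eqref{sector} and \eqref{chain} that $|f|+|h|\le CW$ and $|\phi|+a\le C\phi_bW$. Hence \eqref{w} gives
\begin{equation}\label{absw}
\frac{d}{dt}|w|\le\phi'\,(C_1\phi_bW-2\epsilon|w|)+C_1\phi_bW|\nu|,
\end{equation}
with $C_1$ independent of $\theta$, $\phi_b$ and the initial state. Set $\theta:=\min\{1,\epsilon\}/C_1$. Almost everywhere, $\dot W$ is the derivative of a term attaining the maximum, so there are three cases.
\begin{enumerate}
\item If $W=Q$, then $\dot W\le-3\lambda W+2\lambda W=-\lambda W$.
\item If $W=\theta|w|/\phi_b$, then $C_1\phi_bW=\min\{1,\epsilon\}|w|$. Since $\epsilon\phi'>l_0\ge\lambda$, \eqref{absw} gives $\dot W\le(|\nu|-\lambda)W$.
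\item If $W=\sigma^2$, then $|w|+|f|\le C\phi_bW$. By \eqref{s}, \eqref{sector} and \eqref{K},
\[
\dot W\le2\phi_b\,(-k_p\underline\kappa^2W^2+CW^{3/2}).
\]
This is at most $-\lambda W$ when $W\ge R$, for a constant $R\ge1$ independent of $\phi_b$ and the initial state.
\end{enumerate}
In every case,
\begin{equation}\label{key}
\dot W\le(|\nu|-\lambda)W\qquad\text{on }\{W>R\}.
\end{equation}
Thus $\frac{d}{dt}\log\max\{W,R\}\le|\nu|$, and \eqref{L1} gives $W\le C_0$ on $[0,t_M)$.

It follows that $\xi,\sigma,w$ are bounded. So are $y,\dot y,\bar\eta$, the predictor state $\hat\sigma=\sigma-\tilde\sigma$, the sum $u+u_i^n=(w-K\phi)/k_p$, and $u_p$. The functions $k_o,\tau_{av},\tau_m$ are bounded above and away from zero. Since $\bar u_i^n$ is bounded, $u_i^n$ and $u$ grow at most linearly. Therefore $t_M=\infty$, and Part~A gives (a). If $u_i^n$ is bounded, then so are $u$ and $u^n$, and by \eqref{mod} so are $\varrho$ and $u_0$. This proves (c).

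Finally, $\nu=0$ after $t_s$. By \eqref{key}, there is $t_1\ge t_s$ such that $W\le R$ for $t\ge t_1$. In particular,
\begin{equation}\label{rough}
\nu=0,\qquad |e|+|f|+|h|\le C\qquad(t\ge t_1).
\end{equation}

\medskip
\noindent{\bf Part C: An Error Bound of Order $1/\phi_b$}
\medskip

Let $V:=c\phi^2+w^2$ and $t\ge t_1$. When $V$ is differentiated along \eqref{s}--\eqref{w}, the terms in $\phi w$ cancel:
\begin{align}
\tfrac12\dot V&=\phi'\big[-cK\phi^2-2\epsilon w^2+(c\phi-2\epsilon w)f\big]+wh\notag\\
&\le\phi'\big[-\mu V+C\,(|f|+|h|/\phi_b)\sqrt V\,\big],\label{V}
\end{align}
where $\mu:=\min\{k_p\underline\kappa^2,2\epsilon\}$. By \eqref{rough}, $\dot V\le-\mu\phi_bV$ whenever $V$ exceeds a constant $C$. Hence $V\le C$ after a finite time, which gives $|z|\le C$ and $|\sigma|\le|\phi|/\phi_b\le C/\phi_b$. Since $\dot e=-l_0e+\sigma$, there is $t_2\ge t_1$ such that
\begin{equation}\label{first}
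|z|\le C,\qquad |\sigma|+|e|\le C/\phi_b\qquad(t\ge t_2).
\end{equation}

\medskip
\noindent{\bf Part D: The Error Bound of Order $1/\phi_b^2$}
\medskip

Let $\kappa_2^0\ge\gamma$ be the value of $\kappa_2$ at $\sigma=e=0$, and put $g:=k_p\kappa_2^0\phi_b^2$. For $t\ge t_2$, \eqref{first} and \eqref{sector} give
\[
\kappa_2=\kappa_2^0+\mathcal O(1/\phi_b),\qquad \phi\phi'=(\phi_b^2+\mathcal O(\phi_b))\,\sigma .
\]
Since $\phi_b|\sigma|\le C$, equation \eqref{z} becomes $\dot z=-g\sigma+\mathcal O(1)$. Adding $g\dot e=-l_0ge+g\sigma$ eliminates $\sigma$. As $|z|\le C$, we get
\[
\frac{d}{dt}(ge+z)=-l_0(ge+z)+\mathcal O(1).
\]
Therefore $|ge+z|\le C+C_0\exp(-l_0(t-t_2))$ for $t\ge t_2$. Using $|z|\le C$ and $g\ge k_p\gamma\phi_b^2$, we obtain (b) for $t\ge t_2$. On $[0,t_2]$ we have $|e|\le C_0$ by Part~B, so (b) holds there too after enlarging $C_0$.

For given $\phi_b$, all the times and constants $C_0$ above were obtained from bounds on $|\tilde\sigma(0)|$, $\pi_\eta$ and $W(0)$. They are therefore uniform on bounded sets of initial states. \qed

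\begin{rmk}[The bound on $\sigma$]
The proof in \cite{dssc} also states that $\sigma$ is eventually $\mathcal O(1/\phi_b^2)$, although its theorem does not. This follows from \eqref{V} under the extra smoothness used there, namely (A0)--(A4) with $\dddot y_m$ and the derivative of the feedforward term bounded. In that case $f=\beta+f_0$, where $\beta=k_p(u_d^n+d_1)+(l_0-a_p)\sigma$ and $u_d^n=\mathcal O(|\sigma|)$ is the $\sigma$-dependent part of $v$. For $t\ge t_2$ we have $|\beta|\le C|\sigma|\le C/\phi_b$ and $|\dot f_0|\le C$. Equations \eqref{s}--\eqref{w} remain valid with $(w,f,h)$ replaced by $(w+f_0,\beta,h+\dot f_0)$. Then \eqref{V} gives $|\phi|\le C/\phi_b$ after a finite time, and hence $|\sigma|\le C/\phi_b^2$.
\end{rmk}

\end{document}
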